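# A Short Proof of the *Q*Avatar Sub-Optimality Bound via the Bellman Flow Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

*Q*Avatar (Chen et al., 2026) is a cross-domain reinforcement learning method that updates a policy with a mixture of a source critic and a target critic. Its main guarantee bounds the average sub-optimality first by the error of this hybrid critic and then by two Bellman errors. We give a short, self-contained proof from two elementary facts: the flow identity of the visitation distribution and the regret bound of exponential weights. The guarantee is false as printed, because its optimization term lacks a factor $1/(1-\gamma)$, so we prove it with this factor restored. A one-state example shows that the factor is necessary. The same example shows that the first inequality needs two conventions used in the original proof. The other constants are kept or improved, and our final Bellman-error bound holds at every initial state, with no coverage coefficient and no bound on the critics.

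## 1 Introduction

Cross-domain reinforcement learning (CDRL) uses a model trained in one environment to speed up learning in another. *Q*Avatar does this by running natural policy gradient (NPG) with a convex combination of two critics. Its main theoretical result, Proposition 3 of Chen et al. (2026), is a chain of two inequalities that ends in the corresponding combination of their Bellman errors.

The original proof uses six lemmas to handle two difficulties. (i) *Propagation of Bellman errors*: the critic error is unrolled along an infinite trajectory, and each time step is compared with the visitation distribution through an importance ratio. (ii) *Change of policy*: the performance gap is written in terms of advantages, whose errors must be transferred from the optimal policy to the current one. The second step is delicate because the initial action is drawn from a fixed distribution and not from the policy. This raises a question:

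<p align="center"><i>Can one elementary identity handle both difficulties?</i></p>

We show that the Bellman flow identity does. Applied to the absolute critic error, it gives the second inequality. Applied to a difference of Q functions and combined with a regret bound, it gives the first.

Our contributions are as follows. 1) We prove both inequalities without unrolling errors, bounding per-step importance ratios, or introducing advantage functions. 2) The argument improves the Bellman-error term by a factor $1-\gamma$. A few more lines remove coverage and boundedness from the final bound. 3) We show that the printed statement needs a correction, and we justify each of our departures from it by a counterexample.

## 2 Related Work

**NPG with approximate critics.** Running an experts algorithm at each state goes back to Even-Dar et al. (2009). Two kinds of analysis are relevant here. (i) *Analyses under visitation distributions* combine regret with the performance difference lemma of Kakade and Langford (2002); see Agarwal et al. (2021) and Zhou et al. (2024). The setting of Zhou et al. is closest to that of Chen et al., and their optimization term has the factor $(1-\gamma)^{-2}$ that we restore. (ii) *Sup-norm analyses* avoid coverage coefficients (Johnson et al., 2023; Asad et al., 2025). Our statewise bound uses the unregularized form of the reduction in Theorem 1 of Asad et al., which we reprove. They clip their critics, whereas we bound the regret on the true Q functions and need no clipping.

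**From Bellman errors to value errors.** The classical tools are contraction in the sup norm (Williams and Baird, 1993) and propagation in weighted norms (Munos, 2003). The flow identity is the constraint of the dual linear program of an MDP (Puterman, 1994). Xie and Jiang (2020, Lemma 1) use it to replace per-step error propagation, and we borrow that idea.

These tools are not new. The shortest alternative that we know how to assemble from the literature uses a regret bound, a performance difference lemma adapted to the initial action, and a separate contraction argument. We use the flow identity in place of the last two. The key choice is to apply it to the *absolute value* of the critic error. This also saves the factor $1/(1-\gamma)$ that contraction loses when the Bellman error is converted to the sup norm.

## 3 Preliminaries

We work in the target domain and omit the subscript "tar" from its components. It is a finite MDP $(\mathcal S,\mathcal A,P,r,\gamma,\mu)$ with rewards in $[0,1]$, discount $\gamma\in[0,1)$, and an initial distribution $\mu$ over *state-action pairs*. Let $H:=1/(1-\gamma)$.

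**Notation.** For $h:\mathcal S\times\mathcal A\to\mathbb R$, a policy $\pi$, and a distribution $d$ on $\mathcal S\times\mathcal A$, write

$$
h(s,\pi):=\sum_a\pi(a|s)h(s,a),\qquad (P^\pi h)(s,a):=\sum_{s'}P(s'|s,a)\,h(s',\pi),
$$

and let $\langle d,h\rangle:=\mathbb E_d[h]$ and $\|h\|_d:=\langle d,|h|\rangle$. The Q function satisfies $Q^\pi=r+\gamma P^\pi Q^\pi$ and $0\le Q^\pi\le H$. The values and the visitation distribution are

$$
V^\pi(s):=Q^\pi(s,\pi),\qquad V^\pi(\mu):=\langle\mu,Q^\pi\rangle,\qquad d^\pi:=(1-\gamma)\sum_{k\ge0}\gamma^k\mu(P^\pi)^k .
$$

Fix an optimal policy $\pi^*$. We write $Q_*,P_*,d_*$ for $Q^\pi,P^\pi,d^\pi$ at $\pi=\pi^*$, and $Q_t,P_t,d_t$ at the iterate $\pi=\pi_t$.

**The *Q*Avatar Update.** At iteration $t$, the algorithm has a target critic $Q^{(t)}_{\rm tar}$ and a mapped source critic $Q^{(t)}_{\rm src}(s,a):=Q_{\rm src}(\phi^{(t)}(s),\psi^{(t)}(a))$. With a weight $\alpha(t)\in[0,1]$ and step size $\eta=1/(H\sqrt T)$, it sets

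$$
f_t:=(1-\alpha(t))Q^{(t)}_{\rm tar}+\alpha(t)Q^{(t)}_{\rm src},\qquad
\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta f_t(s,a)} .\tag{1}
$$

As in the original analysis, $\pi_1$ is uniform. The algorithm fits $Q^{(t)}_{\rm tar}$ and the mappings by minimizing squared Bellman residuals on an on-policy batch. It takes $\alpha(t)$ to be the target critic's share of the two empirical Bellman errors. Our upper bounds hold for every choice of critics, mappings and weights.

## 4 Methodology

We first recall the published guarantee, and then state the result that we prove.

### 4.1 The Published Guarantee

**Definition 1 (Coverage).** $C_{\pi^*}$ is a constant such that $d_*\le C_{\pi^*}d^\pi$ pointwise for every policy $\pi$. Summing over all pairs shows that $C_{\pi^*}\ge1$.

**Assumption 1.** $\mu_{\min}:=\min_{s,a}\mu(s,a)>0$.

**Definition 2 (Bellman Errors).** The TD error, the cross-domain Bellman error and their mixture are

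$$
\epsilon^{(t)}_{\rm td}:=\big|Q^{(t)}_{\rm tar}-r-\gamma P_tQ^{(t)}_{\rm tar}\big|,\qquad
\epsilon^{(t)}_{\rm cd}:=\big|Q^{(t)}_{\rm src}-r-\gamma P_tQ^{(t)}_{\rm src}\big|,
$$

$$
\epsilon_t:=(1-\alpha(t))\epsilon^{(t)}_{\rm td}+\alpha(t)\epsilon^{(t)}_{\rm cd}.
$$

**Definition 3 (Average Sub-Optimality).**

$$
\mathrm{Gap}(\mu):=\frac1T\sum_{t=1}^T\big[V^{\pi^*}(\mu)-V^{\pi_t}(\mu)\big],\qquad
\mathrm{Gap}(s):=\frac1T\sum_{t=1}^T\big[V^{\pi^*}(s)-V^{\pi_t}(s)\big].
$$

With the original constants $C_0:=2C_{\pi^*}H$ and $C_1:=2C_{\pi^*}H^3/\mu_{\min}$, define

$$
\text{(a)}:=\frac{\log|\mathcal A|+1}{(1-\gamma)^2\sqrt T},\qquad
\text{(b)}:=\frac{C_0}{T}\sum_{t=1}^T\|f_t-Q_t\|_{d_t},\qquad
\text{(c)}:=\frac{C_1}{T}\sum_{t=1}^T\|\epsilon_t\|_{d_t}.
$$

In this notation, Proposition 3 of Chen et al. (2026) reads

$$
\mathbb E_{s\sim\mu}[\mathrm{Gap}(s)]\;\le\;(1-\gamma)\,\text{(a)}+\text{(b)}\;\le\;(1-\gamma)\,\text{(a)}+\text{(c)} .\tag{2}
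$$

This statement differs from its published proof in three ways.

- **Horizon factor.** The last step of their Lemma 5 drops the factor $1/(1-\gamma)$ in front of the regret. Keeping it gives (a) in place of $(1-\gamma)$(a).
- **Initial action.** The proof of that lemma works with $\mathrm{Gap}(\mu)$, which is their stated objective. Its conclusion is written with $\mathbb E_{s\sim\mu}[\mathrm{Gap}(s)]$, which is a different quantity.
- **Bounded critics.** Their Lemmas 4 and 5 require $\|f_t\|_\infty\le H$, and the proposition does not repeat this hypothesis.

### 4.2 The Corrected Guarantee

**Proposition 1 (Average Sub-Optimality).** *Consider the update (1) under Assumption 1. If $\|f_t\|_\infty\le H$ for all $t$, then*

$$
\mathrm{Gap}(\mu)\;\le\;\text{(a)}+\text{(b)}\;\le\;\text{(a)}+(1-\gamma)\,\text{(c)} .\tag{3}
$$

*For arbitrary critics, the second inequality of (3) still holds, and*

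$$
\max\Big\{\mathrm{Gap}(\mu),\ \max_s\mathrm{Gap}(s)\Big\}\;\le\;\text{(a)}+\frac{2H^2}{\mu_{\min}T}\sum_{t=1}^T\|\epsilon_t\|_{d_t}\;=\;\text{(a)}+\frac{1-\gamma}{C_{\pi^*}}\,\text{(c)} .\tag{4}
$$

The proof is in Appendix B.1 and uses only the two lemmas of Appendix A.

**Key Implications of Proposition 1.** (i) The chain (3) is the original guarantee with the horizon factor restored and a smaller last term. (ii) By (4), the final bound (a) + (c) holds for both meanings of the sub-optimality, without a boundedness hypothesis. (iii) The choices $\alpha\equiv0$ and $\alpha\equiv1$ give the corrected bounds for Q-NPG and Direct Q Transfer, which are Propositions 1 and 2 of Chen et al.

## 5 Counterexamples

**Could another proof establish the statement as printed?** No. Each of the three points in Section 4.1 already matters with one state and two actions.

**Proposition 2 (Necessity of the Amendments).** *Each of the following occurs in a run of QAvatar on an MDP with one state and two actions that satisfies Assumption 1.*

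1. *For any $\gamma\in(0,1)$ and $T\ge H^2$, the critics $f_t$ are exact, $\text{(b)}=\text{(c)}=0$, and*
$$\mathrm{Gap}(s)\ge\mathrm{Gap}(\mu)\ge\frac{\gamma H^2}{(1+e)\sqrt T}.$$
2. *The critics satisfy $\|f_t\|_\infty\le H$, but $\mathbb E_{s\sim\mu}[\mathrm{Gap}(s)]>\text{(a)}+\text{(b)}$.*
3. *One critic violates $\|f_t\|_\infty\le H$, and $\mathrm{Gap}(\mu)>\text{(a)}+\text{(b)}$.*

The proof is in Appendix B.2. For $\gamma=0.9$ and $T=100$, part 1 gives a sub-optimality above $2.4$, while both upper bounds in (2) equal $1+\log2<1.7$. Part 1 also shows that the order $H^2/\sqrt T$ of (a) cannot be improved at the prescribed step size.

## 6 Concluding Remarks

Once its horizon factor is corrected, the *Q*Avatar guarantee follows from the flow identity and a regret bound. The two domains enter only through the fact that Bellman residuals respect convex combinations. The correction multiplies the number of iterations needed to make the optimization term small by $H^2$. It does not affect the rationale for the weight $\alpha(t)$, which concerns only term (c). Like the original result, ours is tabular, and its Bellman-error term depends on $1/\mu_{\min}$.

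# Appendices

## A Supporting Lemmas

**Lemma 1 (Flow Identity).** *For every policy $\pi$ and function $h$,*

$$
\langle d^\pi,\,h-\gamma P^\pi h\rangle=(1-\gamma)\langle\mu,h\rangle .
$$

*In particular, $\gamma\langle d^\pi,P^\pi|h|\rangle\le\|h\|_{d^\pi}$.*

*Proof.* The definition of $d^\pi$ gives $d^\pi-\gamma d^\pi P^\pi=(1-\gamma)\mu$. Pair this with $h$ for the first claim and with $|h|$ for the second. ∎

The next lemma is the standard exponential-weights bound (see Cesa-Bianchi and Lugosi, 2006), with room for a perturbation. The chain (3) needs only the case $g_t=f_t$.

**Lemma 2 (Regret).** *Let $g_1,\dots,g_T$ satisfy $\|g_t\|_\infty\le H$, and put $\rho_t:=\|f_t-g_t\|_\infty$. Then for every $s$,*

$$
\frac1T\sum_{t=1}^T\big[g_t(s,\pi^*)-g_t(s,\pi_t)\big]\le(1-\gamma)\,\text{(a)}+\frac2T\sum_{t=1}^T\rho_t .
$$

*Proof.* We have $|\eta g_t|\le1/\sqrt T\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. So the normalizer in (1) is at most

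$$
e^{\eta\rho_t}\big(1+\eta g_t(s,\pi_t)+1/T\big)\le\exp\big(\eta\rho_t+\eta g_t(s,\pi_t)+1/T\big).
$$

Since $f_t\ge g_t-\rho_t$, it follows that

$$
\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\ge\eta\big[g_t(s,a)-g_t(s,\pi_t)-2\rho_t\big]-\frac1T .
$$

Sum over $t$. The left side becomes $\log\big(|\mathcal A|\,\pi_{T+1}(a|s)\big)\le\log|\mathcal A|$. Now average over $a\sim\pi^*(\cdot|s)$ and divide by $\eta T=\sqrt T/H$. ∎

## B Proofs of the Propositions

### B.1 Proof of Proposition 1

Let $\delta_t:=f_t-Q_t$.

**Second inequality of (3).** The Bellman equation gives $\delta_t-\gamma P_t\delta_t=f_t-r-\gamma P_tf_t$. The right side is the convex combination of the two critics' signed residuals, so its absolute value is at most $\epsilon_t$. By the triangle inequality, $|\delta_t|-\gamma P_t|\delta_t|\le\epsilon_t$. Lemma 1 with $\pi=\pi_t$ and $h=|\delta_t|$ now yields

$$
(1-\gamma)\mu_{\min}\|\delta_t\|_\infty\le(1-\gamma)\langle\mu,|\delta_t|\rangle\le\|\epsilon_t\|_{d_t}.\tag{5}
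$$

Since $\|\delta_t\|_{d_t}\le\|\delta_t\|_\infty$ and $C_0H/\mu_{\min}=(1-\gamma)C_1$, we obtain $\text{(b)}\le(1-\gamma)\,\text{(c)}$. No bound on $f_t$ was used.

**First inequality of (3).** For $h=Q_*-Q_t$, the two Bellman equations give $h-\gamma P_*h=\gamma(P_*-P_t)Q_t$. Apply Lemma 1 with $\pi=\pi^*$ and substitute $Q_t=f_t-\delta_t$:

$$
\begin{aligned}
(1-\gamma)\langle\mu,Q_*-Q_t\rangle
&=\gamma\langle d_*,(P_*-P_t)Q_t\rangle\\
&\le\gamma\langle d_*,(P_*-P_t)f_t\rangle+\gamma\langle d_*,P_*|\delta_t|\rangle+\gamma\langle d_*,P_t|\delta_t|\rangle\\
&\le\gamma\langle d_*,(P_*-P_t)f_t\rangle+\|\delta_t\|_{d_*}+C_{\pi^*}\gamma\langle d_t,P_t|\delta_t|\rangle\\
&\le\gamma\langle d_*,(P_*-P_t)f_t\rangle+2C_{\pi^*}\|\delta_t\|_{d_t}.
\end{aligned}
$$

The first line is the performance difference identity for a state-action initial distribution. Each of the last two lines uses the second claim of Lemma 1 on one term and $d_*\le C_{\pi^*}d_t$ on the other.

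The quantity $\langle d_*,(P_*-P_t)f_t\rangle$ is the expectation of $f_t(s',\pi^*)-f_t(s',\pi_t)$ under a law of $s'$ that does not depend on $t$. By Lemma 2 with $g_t=f_t$, its average over $t$ is at most $(1-\gamma)$(a). Averaging the display over $t$ and multiplying by $H$ gives $\mathrm{Gap}(\mu)\le\gamma\,\text{(a)}+\text{(b)}$. This proves (3).

**The extension (4).** For every $s$,

$$
V^{\pi^*}(s)-V^{\pi_t}(s)=(Q_*-Q_t)(s,\pi^*)+\big[Q_t(s,\pi^*)-Q_t(s,\pi_t)\big].
$$

Let $M:=\max_s\mathrm{Gap}(s)\ge0$. The Bellman equations give $\frac1T\sum_t(Q_*-Q_t)\le\gamma M$ pointwise, and in particular $\mathrm{Gap}(\mu)\le M$. Average the display over $t$ at a state attaining $M$. Lemma 2 applies with $g_t=Q_t$, which is always bounded by $H$, and gives

$$
M\le\gamma M+(1-\gamma)\,\text{(a)}+\frac2T\sum_{t=1}^T\|\delta_t\|_\infty .
$$

Solving for $M$ and inserting (5) proves (4). ∎

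### B.2 Proof of Proposition 2

Take one state, actions $\{0,1\}$, reward $r(a)=a$, and $Q_{\rm src}\equiv0$. Put $m:=\mu(0)\in(0,\tfrac12]$ and $p_t:=\pi_t(0)$. Then

$$
\mathrm{Gap}(s)=\frac HT\sum_{t=1}^Tp_t,\qquad \mathrm{Gap}(\mu)=\gamma\,\mathrm{Gap}(s),\qquad d_t(0)=(1-\gamma)m+\gamma p_t .
$$

Let $Q_t^x$ be the Q function of $\pi_t$ when the reward of action $0$ is changed to $x$. Directly,

$$
Q_t^x(a)-Q_t(a)=x\big(\mathbf 1\{a=0\}+\gamma Hp_t\big),\qquad Q^x_t(0)-Q^x_t(1)=x-1 .
$$

If batch $t$ contains both actions, the unique minimizer of the empirical TD loss is $Q_t^0=Q_t$. If it contains only action $1$, every $Q_t^x$ is a minimizer, and the algorithm may return any of them. Both events have positive probability for batches of size at least two.

In either case the empirical TD error is zero and the empirical cross-domain error is positive, so $\alpha(t)=0$. Thus any sequence $f_t=Q_t^{x_t}$ is a possible run, and in that run

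$$
\log\frac{p_t}{1-p_t}=\eta\sum_{k<t}(x_k-1).\tag{6}
$$

**Part 1.** Take $x_t=0$ for all $t$. This run has probability tending to one as the batch size grows, and it has $\text{(b)}=\text{(c)}=0$. By (6), $p_t\ge1/(1+e)$ whenever $t-1\le1/\eta$. Since $1/\eta=H\sqrt T\le T$, at least $H\sqrt T$ of the iterations satisfy this condition. The lower bound follows.

**Part 2.** Take $\gamma=0$, $m=0.1$, $T=100$, and $x_t=1$ for all $t$. Then $f_t\equiv1=H$ and $p_t=1/2$, so $\mathrm{Gap}(s)=1/2$. Every visitation distribution equals $\mu$, so we may take $C_{\pi^*}=1$. Hence $\text{(a)}+\text{(b)}=(1+\log2)/10+0.2<1/2$.

**Part 3.** Take $\gamma=1/2$, $T=2n$, $x_n=T$, and $x_t=0$ for $t\ne n$. By (6), $p_t\ge1/2$ for $n<t\le T$, so $\mathrm{Gap}(\mu)\ge1/4$.

Every policy has $d^\pi(0)\ge d_*(0)$ and $d^\pi(1)\ge1/4$, so we may take $C_{\pi^*}=4$. Only iteration $n$ contributes to (b), which equals $8m+24p_n$. By (6), $p_n\le\exp\big(-(n-1)/(2\sqrt{2n})\big)$. With $m=0.01$, we get $\text{(a)}+\text{(b)}\to0.08<1/4$ as $n\to\infty$. ∎
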